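# An Euler–Maclaurin Formula for the Shapley Value of Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An index model applies a link function to a sum of feature contributions, and its Shapley values average the link over exponentially many coalitions. We show that this average is almost blind to the link between the scores of the empty and the full coalition. Let the contributions have any signs and size at most $\Delta$. For every $r\ge1$, a change of the link confined to that interval moves each Shapley value, per unit of contribution, by at most $(C\Delta)^r$ times the largest $(r+1)$-th derivative of the change. The power of $\Delta$ is sharp. When the total contribution dominates both $\Delta$ and the Euclidean norm of the contributions, we obtain an Euler–Maclaurin formula in the derivatives of the link at the two endpoints. It is exponentially accurate for links that are bounded and analytic in a strip. For hard thresholds we prove a closed form under a non-lattice condition. In particular, take a voting game with $g$ independent weights of bounded density on $[0,1]$ and a relative quota bounded away from zero and one. With probability $1-e^{-\Omega(g)}$, each Shapley value is within $e^{-\Omega(g)}$ of the probability that its player minimizes $V_j/w_j$, for independent uniform $V_j$.

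## 1 Introduction

The Shapley value averages a feature's marginal contribution over all orders in which the features can be added (Shapley, 1953). Every order starts at the empty coalition and ends at the full one, and nearly all of its steps are far from both. Anonymous (2026) nevertheless found that gradients at these two endpoints improve Shapley regression for implicit graph networks. Their estimator turns the gradients into weights $w$ and adds the cubic part of $(w^\top y)^3$ as a regressor. They also construct a cubic interpolant of the endpoint data, but give no bound relating its Shapley value to that of the model.

Their regressor singles out the models that depend on the coalition only through a weighted size. These *index games* include generalized linear and additive models on the output scale, single hidden units and weighted voting games. Computing their Shapley values exactly is #P-hard (Deng & Papadimitriou, 1994). Integrated Gradients and the DeepLIFT rescale rule split the output in proportion to $w$ (Sundararajan et al., 2017; Shrikumar et al., 2017), which can be far off. For $w=(1,1,-1)$ and a threshold at $1/2$, the proportional split is $(1,1,-1)$ and the Shapley value is $(2/3,2/3,-1/3)$.

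**Problem.** *How much of the Shapley value of an index game is determined at the endpoints, and by what formula?*

### 1.1 Our Results

Let the weights have sum $\mu>0$, Euclidean norm $\sigma$ and absolute values at most $\Delta$.

Theorem 1 holds for weights of any signs and allows any amount of cancellation. It shows that a smooth change of the link between the scores $0$ and $\mu$ is invisible to all orders in $\Delta$. For every smooth link that is constant on each side of that interval, the output is split, to the same accuracy, by one vector,

$$\gamma_i=w_i\int_0^{1/\Delta}\prod_{j\ne i}(1-sw_j)\,ds. \tag{1}$$

In the example above, $\gamma=(2/3,2/3,-1/3)$.

Theorem 2 treats smooth links that need not be constant anywhere. Put $\ell=\Delta+\sigma^2/\mu$, which is at most $2\Delta$ for nonnegative weights. If $\ell\le\mu/2$, the first $r$ derivatives of the link at the two endpoints give every Shapley value through explicit coefficients, with a remainder of order $(C\ell)^r$ per unit of weight. For the logistic link, optimizing $r$ gives error $e^{-\Omega(1/\ell)}$. A further consequence is a second-order error bound for the interpolant of Anonymous (2026) on index games.

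Theorem 3 replaces smoothness of the link by a non-lattice condition on the weights. The Shapley value of a hard threshold then equals $\gamma$, up to an error exponentially small in the distance from the quota to the endpoints. Independent bounded weights with bounded densities satisfy the condition with high probability.

Proposition 2 shows that the power of $\Delta$ is optimal. It also shows that each restriction is needed: the term $\sigma^2/\mu$, a non-lattice condition, and a single index.

### 1.2 Related Work

Neyman (1982) proved that the Shapley value of a voting game with small nonnegative weights approaches the normalized weights, provided the quota avoids the extremes. Kurz (2018) studies quantitative versions of such statements. Bennett et al. (2020) show that Shapley values of regular threshold functions are approximately affine in the weights. These results concern the leading approximation, whereas ours identify the value to all orders and allow signed weights.

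The closest precedent for Theorem 3 is the analysis of independent random weights by Oren et al. (2014) and Filmus et al. (2016). Using renewal theory, they compute the *expected* Shapley values of the heaviest and the lightest player, and find them nearly independent of the quota. Our formula holds for the realized weights, for all players and interior quotas at once. Exponential convergence in the renewal theorem for independent steps goes back to Stone (1965). In our setting the steps are a fixed list in random order.

Two classical facts are limiting cases of Proposition 1. With equal weights it is the high-order accuracy of the trapezoidal rule (Trefethen & Weideman, 2014), whose contour proof inspired ours. In the diffusion limit it reflects the fact that the local time of a Brownian bridge has the same law at all levels between its endpoints (Pitman, 1999).

We start from the diagonal integral of Owen (1972), which Mohammadi et al. (2026) evaluate by quadrature for product games. We instead deform its path in the complex plane.

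## 2 Endpoint Information in Index Games

Throughout, $C$ and $c$ are positive absolute constants unless a dependence is stated. They may change between occurrences and never depend on $g$ or $r$. We write $\|\cdot\|$ for the supremum norm on $\mathbb R$.

### 2.1 Index Games

Let $N=[g]$ and $w\in\mathbb R^g$, and put

$$w(S)=\sum_{j\in S}w_j,\qquad \mu=w(N),\qquad \sigma^2=\sum_jw_j^2,\qquad \Delta\ge\max_j|w_j|.$$

A *link* $\psi:\mathbb R\to\mathbb R$ defines the game $v(S)=\psi(w(S))$, whose Shapley values we denote by $\phi_i(\psi)$. We assume $\mu>0$. A negative total reduces to this case by reflecting $w$ and $\psi$.

On fractional masks the model is $f(\theta)=\psi(w^\top\theta)$, with endpoint gradients $K_0=\psi'(0)w$ and $K_1=\psi'(\mu)w$. Either gradient, if nonzero, reveals $w$ up to a scale that the link can absorb.

### 2.2 Prefix Sums as a Quadrature Rule

Let $u=(u_1,\dots,u_m)$ be a list in $[-\Delta,\Delta]$ with sum $\nu$ and sum of squares $\tau^2$. Draw $t$ uniformly from $[0,1]$, keep each entry independently with probability $t$, and let $X$ be the sum of the kept entries. Equivalently, $X$ is a uniformly chosen prefix sum of the list in random order. If $X_i$ is this variable for the list $(w_j)_{j\neq i}$, Owen's formula reads

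$$\phi_i(\psi)=\mathbb E\big[\psi(X_i+w_i)-\psi(X_i)\big]. \tag{2}$$

In particular $|\phi_i(\psi)|\le|w_i|\,\|\psi'\|$. Define

$$\lambda=\int_0^{1/\Delta}\prod_j(1-su_j)\,ds.$$

The factors are nonnegative, so the integrand lies between $0$ and $e^{-s\nu}$.

**Proposition 1 (Random-order quadrature).** *Let $\nu\ge\Delta$ and $r\ge1$, and let $F\in C^r(\mathbb R)$ vanish outside $[-\Delta,\nu+\Delta]$. Then*

$$\Big|\mathbb E F(X)-\lambda\int_{\mathbb R}F\Big|\le(C\Delta)^r\|F^{(r)}\|.$$

Section 3 gives the idea and Appendix B the proof.

### 2.3 The Interior of the Link

**Theorem 1 (Links that vary between the endpoints).** *Let $r\ge1$, and let $\psi\in C^{r+1}(\mathbb R)$ be constant on $(-\infty,0]$ and constant on $[\mu,\infty)$. Then for every $i$,*

$$\big|\phi_i(\psi)-(\psi(\mu)-\psi(0))\,\gamma_i\big|\le(C\Delta)^r\,|w_i|\,\|\psi^{(r+1)}\|.$$

*Consequently, any two links in $C^{r+1}(\mathbb R)$ that agree outside $(0,\mu)$ satisfy*

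$$|\phi_i(\psi_1)-\phi_i(\psi_2)|\le(C\Delta)^r\,|w_i|\,\|(\psi_1-\psi_2)^{(r+1)}\|.$$

*Proof.* Suppose $\mu\ge2\Delta$. Apply Proposition 1 to the list $(w_j)_{j\ne i}$, which has $\nu=\mu-w_i\ge\Delta$ and $w_i\lambda=\gamma_i$, and to

$$F(x)=\int_0^1\psi'(x+\theta w_i)\,d\theta.$$

This function vanishes outside $[-\Delta,\nu+\Delta]$, has integral $\psi(\mu)-\psi(0)$, and satisfies $\|F^{(r)}\|\le\|\psi^{(r+1)}\|$. By (2), $\phi_i(\psi)=w_i\,\mathbb EF(X_i)$.

If $\mu<2\Delta$, Taylor's theorem gives $\|\psi'\|\le(2\Delta)^r\|\psi^{(r+1)}\|$. Since $|\gamma_i|\le e|w_i|/\Delta$, both terms on the left are at most $C|w_i|\|\psi'\|$.

The second claim is the first applied to $\psi_1-\psi_2$. □

In words, the Shapley value registers how far the link rises between the endpoints, and almost nothing about where or how it rises.

For nonnegative weights, $\gamma$ describes a race. Let $V_1,\dots,V_g$ be independent and uniform on $[0,1]$, and let player $j$ finish at time $V_j/w_j$. By (1), $\gamma_i$ is the probability that $i$ finishes first and does so by time $1/\Delta$. The deadline is automatically met if $\Delta=\max_jw_j$, and in general it is missed with probability at most $e^{-\mu/\Delta}$. The winner is the first draw of sequential Poisson sampling (Ohlsson, 1998). Exponential variables in place of the $V_j$ would give the proportional split.

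## 3 From a Reflection Identity to Endpoint Coefficients

Return to the list $u$. For complex $s$ and $z$, define the entire functions

$$b_j(z)=\frac{e^{zu_j}-1}{z},\qquad Q(s,z)=\prod_j\big(1+sb_j(z)\big),\qquad A(z)=\int_{-s_0+z/2}^{0}Q(s,z)\,ds, \tag{3}$$

where $s_0=1/(25\Delta)$. The transform $M(z)=\mathbb Ee^{zX}$ splits exactly into one term for each endpoint.

**Lemma 1.** $\;zM(z)=e^{z\nu}A(-z)-A(z)$.

*Proof.* Substituting $s=tz$ in $M(z)=\int_0^1\prod_j(1+t(e^{zu_j}-1))\,dt$ gives $zM(z)=\int_0^zQ(s,z)\,ds$. Direct expansion shows

$$1+sb_j(z)=e^{zu_j}\big(1+(s-z)b_j(-z)\big),$$

so $Q(s,z)=e^{z\nu}Q(s-z,-z)$. Route the integral through the point $-s_0+z/2$. The first leg is $-A(z)$, and shifting $s$ by $z$ turns the second leg into $e^{z\nu}A(-z)$. □

Such a splitting exists for any choice of $s_0$. It is useful because, for our choice, $A$ is bounded on a half-disc whose radius depends on $\Delta$ alone.

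**Lemma 2.** *Let $\nu>0$ and $|z|\le1/(200\Delta)$. If $\operatorname{Re}z\ge0$, or if $\tau^2|z|\le\nu/2$, then $|A(z)|\le3/\nu$.*

Appendix A proves the lemma by integrating along a path on which $Q$ decays.

*Proof sketch of Proposition 1.* Frequencies above $c/\Delta$ contribute at most $(C\Delta)^r\|F^{(r)}\|$. The lower frequencies give an integral of $M$ along a segment of the imaginary axis. We move the two terms of Lemma 1 to opposite semicircles, where the support of $F$ and Lemma 2 control them. The pole at the origin contributes $A(0)\int F$, and $A(0)$ is exponentially close to $\lambda$. Appendix B completes the proof. □

## 4 The Euler–Maclaurin Formula

Let $A_i$ be the function (3) for the list $(w_j)_{j\ne i}$. Define the *endpoint coefficients* $\alpha_{i,k}$ by

$$a_i(z)=\frac{e^{zw_i}-1}{z}\,A_i(z)=\sum_{k\ge0}\alpha_{i,k}z^k.$$

They depend only on the weights and $\Delta$. Multiplying truncated power series computes those with $k\le r$ in a number of arithmetic operations polynomial in $g$ and $r$.

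**Theorem 2 (Endpoint expansion).** *Suppose $\ell=\Delta+\sigma^2/\mu\le\mu/2$. Then $|\alpha_{i,k}|\le7(200\ell)^k|w_i|/\mu$. For every $r\ge1$ and $\psi\in C^{r+1}(\mathbb R)$,*

$$\Big|\phi_i(\psi)-\sum_{k=0}^r\alpha_{i,k}\big[(-1)^k\psi^{(k)}(\mu)-\psi^{(k)}(0)\big]\Big|\le(C\ell)^r\,|w_i|\,\|\psi^{(r+1)}\|. \tag{4}$$

*For nonnegative weights, the norm may be taken over $[0,\mu]$.*

Appendix C gives the proof. To see the classical formula, let $n$ players have weight $\Delta$ and let $w_i\to0$. Up to a term exponentially small in $n$, the ratio $a_i(z)/w_i$ tends near the origin to $z/((n+1)(e^{z\Delta}-1))$, which generates the Bernoulli numbers.

### 4.1 Analytic Links

**Corollary 1.** *Suppose $\ell\le\mu/2$, and let $\psi$ be holomorphic and bounded by $B$ on the strip $|\operatorname{Im}x|<d$. If $r=\lfloor cd/\ell\rfloor\ge1$, the left side of (4) is at most $(B/d)\,|w_i|\,e^{-r}$.*

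*Proof.* Cauchy's estimate gives $\|\psi^{(r+1)}\|\le B(r+1)!/d^{r+1}\le(B/d)(2r/d)^r$. Take $c=1/(2eC)$. □

The logistic link with any bias qualifies, with $B=1$ and $d=\pi/2$.

### 4.2 First-Order Endpoint Data

**Corollary 2.** *Suppose $\ell\le\mu/2$ and $\psi\in C^3(\mathbb R)$. Let $h$ be the cubic polynomial that matches $\psi$ and $\psi'$ at $0$ and $\mu$. Then*

$$|\phi_i(\psi)-\phi_i(h)|\le C\ell^2|w_i|\,\|\psi'''\|.$$

*Proof.* Put $p=\psi-h$. By Rolle's theorem $p'''$ has a zero, and $h'''$ is constant, so $\|p'''\|\le2\|\psi'''\|$. Apply (4) to $p$ with $r=2$. The terms $k=0,1$ vanish, and the term $k=2$ is at most $|\alpha_{i,2}|\,\mu\,\|p'''\|$. □

For positive weights with $\mu=1$, the function $h(w^\top y)$ is the interpolant that Anonymous (2026) build from the weights $w$. Their Proposition B.2 evaluates its Shapley value as

$$\phi_i(h)=\tfrac12(K_{0i}+K_{1i})+w_i(1+w_i-\sigma^2)\Big(\psi(1)-\psi(0)-\tfrac12\psi'(0)-\tfrac12\psi'(1)\Big).$$

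By Corollary 2, this expression is within $C\Delta^2w_i\|\psi'''\|$ of the truth when $\Delta\le1/4$, and it uses no interior coalition.

## 5 Hard Thresholds

For a discontinuous link, the high frequencies must be damped by the weights. Given $\kappa\in(0,1]$, call $w$ *$\kappa$-non-lattice* if

$$\sum_j\sin^2(\omega w_j/2)\ge\kappa g\qquad\text{whenever }1\le\Delta|\omega|\le e^{\kappa g}.$$

Let $\psi_q$ be the indicator of $[q,\infty)$.

**Theorem 3 (Threshold games).** *Let $w$ be $\kappa$-non-lattice, with entries of any signs. There are $C,c>0$, depending only on $\kappa$, such that for every $q\in(0,\mu)$ and every $i$,*

$$|\phi_i(\psi_q)-\gamma_i|\le C\exp\big(-c\min\{q,\mu-q\}/\Delta\big).$$

**Corollary 3.** *Let $w_1,\dots,w_g$ be independent, with densities bounded by $\Lambda$ and supported in $[-1,1]$, and take $\Delta=1$. With probability at least $1-Ce^{-cg}$, the bound of Theorem 3 holds for all $i$ and all $q\in(0,\mu)$. Here all constants depend only on $\Lambda$. If the weights are nonnegative, then on the same event*

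$$\Big|\phi_i(\psi_q)-\Pr\nolimits_V\big[i=\arg\min\nolimits_jV_j/w_j\big]\Big|\le Ce^{-c\delta g}$$

*for all $i$, all $\delta\in(0,1/2)$ and all $q\in[\delta\mu,(1-\delta)\mu]$.*

Appendix D proves both statements. The weights need not be identically distributed, so the corollary covers any bounded weight vector after independent uniform perturbations of constant size. In such a voting game, moving the quota within the bulk changes the distribution of power by an exponentially small amount.

## 6 Sharpness

**Proposition 2.**

*(i) For every $r\ge1$ and $\Delta,\varepsilon>0$, there are positive weights at most $\Delta$ with $\ell\le\mu/2$, a player $i$, and a nonzero smooth link supported in $(0,\mu)$ such that*

$$\phi_i(\psi)\ge(1-\varepsilon)(\Delta/2\pi)^r\,w_i\,\|\psi^{(r+1)}\|.$$

*(ii) Fix $\mu,\sigma_0>0$. There are weight vectors with sum $\mu$, with $\sigma\to\sigma_0$ and with $\Delta\to0$, and one smooth link vanishing near $[0,\mu]$, for which $\phi_i(\psi)/w_i$ has a positive limit.*

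*(iii) If $w_i=\eta\in(0,1)$, all other weights equal $\Delta=1$, and $q=k+\eta/2$ for an integer $1\le k\le g-2$, then $\phi_i(\psi_q)-\gamma_i=(1-\eta)/g$.*

*(iv) There is a smooth function of two indices, each an average of $n$ masks, that vanishes near both endpoints and has $n\phi_1\to1$ as $n\to\infty$.*

*Proof.* (i) Take $n$ weights equal to $\Delta$ and one weight $w_i=\eta$. Then $X_i$ is uniform on $\{0,\Delta,\dots,n\Delta\}$. Choose a smooth $\zeta$ supported in $(0,1)$ with $0\le\zeta\le1$ and $\int\zeta>1-\varepsilon$, and put

$$\psi(x)=\zeta(x/n\Delta)\sin(2\pi x/\Delta).$$

As $\eta\to0$, the ratio $\phi_i/\eta$ tends to $\frac{2\pi}{\Delta(n+1)}\sum_k\zeta(k/n)$. As $n\to\infty$, this tends to $(2\pi/\Delta)\int\zeta$, while $\|\psi^{(r+1)}\|\le(1+o(1))(2\pi/\Delta)^{r+1}$.

(ii) Take weights $\mu/g\pm\sigma_0/\sqrt g$, half of each kind. Let $\psi'\geq0$ be a nonzero smooth function with compact support in $(-\infty,0)$, and let $\psi(0)=0$. By (2) and the central limit theorem, with $Z$ standard normal,

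$$\phi_i/w_i\to\int_0^1\mathbb E\,\psi'\big(\mu t+\sigma_0\sqrt{t(1-t)}\,Z\big)\,dt>0.$$

(iii) Here $X_i$ is uniform on $\{0,\dots,g-1\}$. So $\phi_i=\Pr[X_i=k]=1/g$, and $\gamma_i=\eta/g$.

(iv) Let $\xi_1$ and $\xi_2$ average two disjoint sets of $n$ masks, with player $1$ in the first set. Take $\Psi=(\xi_1-\xi_2)\,\zeta\big((\xi_1+\xi_2)/2\big)$, where $\zeta$ is smooth, supported in $(0,1)$ and of integral one. Owen's formula and the law of large numbers give $n\phi_1\to\int_0^1\partial_1\Psi(t,t)\,dt=1$. □

The links in (i) and (ii), and the model in (iv), agree with zero near both endpoints. These three obstructions therefore apply to every rule that reads only endpoint derivatives.

## 7 Discussion

For an index model, averaging over random orders acts like the trapezoidal rule. The interior cancels up to aliasing at the scale of one weight. What remains comes from the endpoints and, for signed weights, from the scores beyond them. This gives endpoint sensitivities a provable role in Shapley estimation. It also supplies control variates for arbitrary games, since by Theorem 1 any smooth interior bump in any weighted coalition size has a nearly zero Shapley vector.

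By linearity the bounds add over the units of a one-hidden-layer network, when each unit meets the relevant hypothesis. They do not extend to general deep or implicit networks, by Proposition 2(iv). We have not optimized the constants or tested the formulas numerically. The best constant $C$ in Theorem 1 is at least $1/(2\pi)$, and determining it is open.

## A The Half-Disc Bound

This appendix proves Lemma 2. Rescale so that $\Delta=1$. Then $s_0=1/25$ and $|z|\le s_0/8$.

### A.1 The Logarithm of the Integrand

We claim that for $|s|\le1/20$,

$$Q(s,z)=\exp\Big(s\nu+\tfrac12\tau^2s(z-s)(1+\theta)\Big)\quad\text{for some }\theta\text{ with }|\theta|\le\tfrac18. \tag{A.1}$$

Fix $|x|\le1/200$ and put $\beta=(e^x-1)/x$, so that $|\beta^{-1}-1|\le0.003$. On the disc $|p|\le1/20$, the function $G(p)=\log(1+p\beta)-p$ is holomorphic. It vanishes at $p=0$ and at $p=x$, and $G''(p)=-(\beta^{-1}+p)^{-2}$.

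The Hermite–Genocchi formula for the second divided difference gives

$$G(p)=\tfrac12\,p(x-p)\cdot\operatorname{avg}\,(\beta^{-1}+p')^{-2},$$

where the average is over convex combinations $p'$ of $0$, $x$ and $p$. Each averaged value is within $(1-0.053)^{-2}-1<1/8$ of one. Taking $p=su_j$ and $x=zu_j$ and summing over $j$ proves (A.1).

### A.2 The Path of Integration

Consider the convex region

$$\mathcal K=\{s:\ |\arg(-s)|\le\pi/6,\ \operatorname{Re}s\le-4s_0/5,\ |s|\le1/20\}.$$

It contains $-s_0+z/2$. On $\mathcal K$ we have $|s|\ge6|z|$ and $\operatorname{Re}s^2\ge|s|^2/2$, so

$$\operatorname{Re}\big[s(z-s)(1+\theta)\big]\le\Big(-\tfrac12+\tfrac16+\tfrac18\cdot\tfrac76\Big)|s|^2<0.$$

Hence $|Q|\le e^{-4\nu s_0/5}$ on $\mathcal K$.

For an angle $|\varphi|\le\pi/6$, join $0$ to $-s_0+z/2$ in two pieces. The first is the ray $s=-\rho e^{-\mathrm i\varphi}$ with $0\le\rho\le s_0$, and the second is a straight segment. The segment lies in $\mathcal K$ and has length below $s_0$, so it contributes at most $s_0e^{-4\nu s_0/5}\le1/(2\nu)$. It remains to bound the ray.

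Suppose $\operatorname{Re}z\ge0$, and take $\varphi=\frac13\arg z$, or $\varphi=0$ if $z=0$. On the ray,

$$s(z-s)=-\rho|z|e^{2\mathrm i\varphi}-\rho^2e^{-2\mathrm i\varphi}.$$

Its real part is at most $-\frac12\rho(|z|+\rho)$ and its modulus is at most $\rho(|z|+\rho)$. The second term of the exponent in (A.1) therefore has nonpositive real part, and $|Q|\le e^{-\nu\rho/2}$.

Suppose instead that $\tau^2|z|\le\nu/2$, and take $\varphi=0$. Then $\operatorname{Re}[s(z-s)(1+\theta)]\le\frac98\rho|z|$, and again $|Q|\le e^{-\nu\rho/2}$.

In both cases the ray contributes at most $2/\nu$, so $|A(z)|\le3/\nu$. □

## B Random-Order Quadrature

### B.1 A Frequency Cutoff

Write $\widehat F(\omega)=\int F(x)e^{-\mathrm i\omega x}dx$. Fix a smooth even function $\chi$ that is nonincreasing on $[0,\infty)$, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $k_R$ be the Schwartz function with $\widehat{k_R}(\omega)=\chi(\omega/R)$. The following is a version of the inequality of Bohr (1935).

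**Lemma B.1.** *Let $F\in C^p(\mathbb R)$ have bounded $p$-th derivative, and put $H=F-k_R*F$. Then for $0\le j\le p$,*

$$\|H^{(j)}\|\le C(C/R)^{p-j}\|F^{(p)}\|.$$

*Proof.* Clearly $\|H^{(p)}\|\le(1+\|k_1\|_{L^1})\|F^{(p)}\|$. Since $k_{R/2}*k_R=k_{R/2}$, we have $k_{R/2}*H=0$. As $k_{R/2}$ has integral one, for $j<p$,

$$|H^{(j)}(x)|=\Big|\int k_{R/2}(y)\big(H^{(j)}(x)-H^{(j)}(x-y)\big)dy\Big|\le\frac CR\|H^{(j+1)}\|.\qquad\square$$

### B.2 Proof of Proposition 1

Rescale so that $\Delta=1$ and $\nu\ge1$, and put $R=1/400$. By Lemma B.1, replacing $F$ by $k_R*F$ changes $\mathbb EF(X)$ by at most $C^r\|F^{(r)}\|$.

Let $\widetilde F(z)=\int F(x)e^{-zx}dx$. The cutoff $\chi(\omega/R)$ is an average of indicators of intervals $[-T,T]$ with $R\le T\le2R$. By Fourier inversion, $\mathbb E(k_R*F)(X)$ is the same average of the integrals

$$I(T)=\frac1{2\pi\mathrm i}\int_{-\mathrm iT}^{\mathrm iT}\widetilde F(z)M(z)\,dz.$$

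Let $\mathcal C_-$ and $\mathcal C_+$ be the left and right semicircles of radius $T$, both running from $-\mathrm iT$ to $\mathrm iT$. The integrand is entire, so we may integrate over $\mathcal C_-$ and substitute Lemma 1. Moving the term containing $A(z)$ to $\mathcal C_+$ crosses its pole at zero, and gives

$$I(T)=A(0)\int F+\frac1{2\pi\mathrm i}\int_{\mathcal C_-}e^{z\nu}\widetilde F(z)A(-z)\frac{dz}z-\frac1{2\pi\mathrm i}\int_{\mathcal C_+}\widetilde F(z)A(z)\frac{dz}z.$$

Integrate by parts $r$ times and use that $F$ is supported in $[-1,\nu+1]$. This bounds both $|\widetilde F(z)|$ on $\mathcal C_+$ and $|e^{z\nu}\widetilde F(z)|$ on $\mathcal C_-$ by

$$T^{-r}e^{T}(\nu+2)\|F^{(r)}\|.$$

Lemma 2 bounds the factors $A(\pm z)$ by $3/\nu$, since their arguments have nonnegative real part. As $\nu+2\le3\nu$, we obtain

$$\Big|I(T)-A(0)\int F\Big|\le10\,R^{-r}\|F^{(r)}\|.$$

It remains to replace $A(0)=\int_0^{s_0}\prod_j(1-su_j)\,ds$ by $\lambda$. We have $0\le\lambda-A(0)\le e^{-s_0\nu}/\nu$. Taylor's theorem at the left end of the support gives $\int|F|\le(3\nu)^{r+1}\|F^{(r)}\|/(r+1)!$. Since $\nu^re^{-s_0\nu}\le r!\,s_0^{-r}$, the product of these two bounds is at most $C^r\|F^{(r)}\|$. □

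## C The Endpoint Expansion

This appendix proves Theorem 2. Fix $i$ and drop it from $a_i$ and $\alpha_{i,k}$. Put $R=1/(800\ell)$ and $K=7|w_i|/\mu$. We may assume that $\psi^{(r+1)}$ is bounded.

### C.1 The Coefficients

The list $(w_j)_{j\ne i}$ has $\nu\ge\mu/2$ and $\tau^2\le\sigma^2$. For $|z|\le4R$ we have $|z|\le1/(200\Delta)$ and $\tau^2|z|\le\mu/200\le\nu/2$. Lemma 2 then gives $|a(z)|\le K$, and Cauchy's estimate gives

$$|\alpha_k|\le K(4R)^{-k},$$

which is the first claim.

Let $\mathcal R(\psi)$ be the expression inside the absolute value in (4). By (2) and Lemma 1, the link $x\mapsto e^{zx}$ has Shapley value

$$(e^{zw_i}-1)M(z)=e^{z\mu}a(-z)-a(z).$$

Writing $\widetilde a(z)=\sum_{k>r}\alpha_kz^{k-r-1}$, we get

$$\mathcal R(e^{z\,\cdot})=z^{r+1}\big[(-1)^{r+1}e^{z\mu}\,\widetilde a(-z)-\widetilde a(z)\big]. \tag{C.1}$$

Summing a geometric series shows that $|\widetilde a(z)|\le K':=4K(4R)^{-r-1}$ for $|z|\le3R$.

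### C.2 The Remainder

Split $\psi=k_R*\psi+H$. Let $m_\pm$ be the Schwartz functions with transforms $\chi(\omega/R)\,\widetilde a(\pm\mathrm i\omega)$. Then

$$\mathcal R(k_R*\psi)=(-1)^{r+1}(m_-*\psi^{(r+1)})(\mu)-(m_+*\psi^{(r+1)})(0).$$

Indeed, each side integrates $\psi$ against a Schwartz function, and by (C.1) the two sides agree on every $e^{\mathrm i\omega x}$.

The transforms of $m_\pm$ are supported in $[-2R,2R]$ and bounded by $K'$. By Cauchy's estimate, their second derivatives are bounded by $CK'/R^2$. Hence $|m_\pm(x)|\le CK'R/(1+R^2x^2)$, so $\|m_\pm\|_{L^1}\le CK'$ and

$$|\mathcal R(k_R*\psi)|\le K(C\ell)^{r+1}\|\psi^{(r+1)}\|.$$

For the high frequencies, Lemma B.1 gives

$$|\mathcal R(H)|\le|w_i|\,\|H'\|+2\sum_{k=0}^r|\alpha_k|\,\|H^{(k)}\|\le\Big(|w_i|(C\ell)^r+K(C\ell)^{r+1}\Big)\|\psi^{(r+1)}\|.$$

Since $K\ell\le4|w_i|$, adding the two bounds proves (4).

For nonnegative weights, the left side of (4) depends only on the restriction of $\psi$ to $[0,\mu]$. Extend that restriction by its Taylor polynomials of degree $r+1$ at the two endpoints, and apply (4) to the extension. □

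## D Threshold Games

### D.1 Proof of Theorem 3

Rescale so that $\Delta=1$, and put $L=\min\{q,\mu-q\}$. Constants in this subsection may depend on $\kappa$. Since $|\phi_i|\le1$ and $|\gamma_i|\le e$, we may assume that $L$ exceeds any such constant. Then $g\ge\mu\ge2L$ is large too.

Let $X=X_i$, and write $X(t)$ for its law given $t$. By (2), $\phi_i=\operatorname{sign}(w_i)\Pr[X\in J]$, where $J$ is a half-open interval with ends $q$ and $q-w_i$. Also $\gamma_i=w_i\lambda$ with $\lambda\le1$. We must therefore compare $\Pr[X\in J]$ with $\lambda|J|$.

**Parameters.** Let $C_0\ge1$ be the constant of Proposition 1, and set

$$b=18eC_0,\qquad \kappa'=\frac{\kappa}{4b^2},\qquad \varepsilon=\frac{\kappa'}{128},\qquad r=\lceil\varepsilon L\rceil,\qquad \eta=e^{-\varepsilon L}.$$

The non-lattice bound extends to $1/b\le|\omega|\le e^{\kappa g}$ with $\kappa'$ in place of $\kappa$. To see this for $|\omega|<1$, apply it at $n\omega$ with $n=\lceil1/|\omega|\rceil\le2b$, and use $\sin^2(nx)\le n^2\sin^2x$.

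**Smoothing the interval.** Enlarge or shrink $J$ by $\eta$ at both ends, and convolve its indicator with the uniform density on $[-\eta/2,\eta/2]$. This gives continuous functions $F_-\le\mathbf 1_J\le F_+$, where $F_-=0$ if $J$ is too short. Each $F=F_\pm$ takes values in $[0,1]$, is supported in $[q-3,q+3]$, and satisfies

$$\Big|\int F-|J|\Big|\le2\eta,\qquad|\widehat F(\omega)|\le\min\{3,\ 4/(\eta\omega^2)\}.$$

It suffices to prove $|\mathbb EF(X)-\lambda\int F|\le Ce^{-\varepsilon L}$.

**A flat filter.** Let $U$ be the uniform distribution on $[-b/2,b/2]$ and $\delta_0$ the unit mass at zero. As in the maximally flat filters of Herrmann (1971), put

$$k=\sum_{j=r}^{2r}\binom{2r}{j}\,U^{*j}*(\delta_0-U)^{*(2r-j)}.$$

This signed measure has mass one and support in $[-rb,rb]$. It is the convolution of $U^{*r}$ with a measure of total variation at most $9^r$. Consequently $F*k\in C^r$ and $\|(F*k)^{(r)}\|\le(18/b)^r$.

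For large $L$, the support of $F*k$ lies in $[q-L/2,q+L/2]$. Proposition 1 gives

$$\Big|\mathbb E(F*k)(X)-\lambda\int F\Big|\le e^{-r}. \tag{D.1}$$

Put $H=F-F*k$. It is supported in the same interval, with $\|H\|\le10^r$ and $|\widehat H|\le10^r|\widehat F|$. For $|\omega|\le1/b$ we have $|1-\widehat U(\omega)|\le1/24$. The binomial theorem expresses $1-\widehat k$ as the sum over $j<r$, so at these frequencies

$$|1-\widehat k(\omega)|\le4^r\,24^{-r}\le e^{-r}.$$

We now bound $\mathbb EH(X(t))$ uniformly in $t$. Put $t_0=L/(16g)$.

**Early and late times.** For $t\le t_0$, the variable $X(t)$ reaches the support of $H$ only if at least $L/2$ entries are kept. For $t\ge1-t_0$, at least $L/2-1$ entries must be dropped. By Chernoff's bound, either event has probability at most

$$\exp\big(1-L/2+(e-1)gt_0\big)\le e^{1-3L/8}.$$

So $|\mathbb EH(X(t))|\le10^re^{1-3L/8}$ for these $t$.

**Intermediate times.** For $t_0\le t\le1-t_0$ and $1/b\le|\omega|\le e^{\kappa g}$,

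$$\big|\mathbb Ee^{\mathrm i\omega X(t)}\big|=\prod_{j\ne i}\big(1-4t(1-t)\sin^2(\omega w_j/2)\big)^{1/2}\le e^{-t_0(\kappa'g-1)}\le e^{1-\kappa'L/16}.$$

Apply Fourier inversion, splitting the integral at $|\omega|=1/b$ and $|\omega|=e^{\kappa g}$. Since $\int|\widehat F|\le14/\eta$, this gives

$$|\mathbb EH(X(t))|\le Ce^{-r}+C\,\frac{10^r}{\eta}\big(e^{-\kappa'L/16}+e^{-\kappa g}\big).$$

Finally, $10^r/\eta\le10e^{4\varepsilon L}=10e^{\kappa'L/32}$ and $g\ge2L$. Both bounds on $\mathbb EH(X(t))$ are therefore at most $Ce^{-\varepsilon L}$. Integrating over $t$ and adding (D.1) proves the theorem. □

### D.2 Proof of Corollary 3

For $|\omega|\ge1$ and $0<x\le1$, the set of $y\in[-1,1]$ with $|\sin(\omega y/2)|\le x$ is covered by at most $|\omega|/\pi+2$ intervals of length $2\pi x/|\omega|$. Its measure is thus at most $15x$. Taking $x=1/(30\Lambda)$ and $\vartheta=x^2/8$ gives

$$\mathbb E\sin^2(\omega w_j/2)\ge4\vartheta.$$

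By Hoeffding's inequality, at each fixed $\omega$ the sum over $j$ exceeds $2\vartheta g$, except with probability at most $e^{-8\vartheta^2g}$.

Put $\kappa=\vartheta^2$, and take a grid of spacing $2\vartheta$ in $[1,e^{\kappa g}]$. The sum is even and $(g/2)$-Lipschitz in $\omega$. A union bound shows that it exceeds $\vartheta g\ge\kappa g$ throughout the range, except with probability at most $\vartheta^{-1}e^{-7\vartheta^2g}$. So $w$ is $\kappa$-non-lattice, and Theorem 3 applies.

For nonnegative weights, the condition at $\omega=1$ gives $\kappa g\le\sum_jw_j^2/4\le\mu/4$. Hence $\min\{q,\mu-q\}\ge4\kappa\delta g$. By Section 2.3, $\gamma_i$ differs from the probability of winning the race by at most $e^{-\mu}\le e^{-4\kappa g}$. □
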